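# How Far Zone Tariff Design Can Improve on a Flat Tariff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zone tariff prices a journey by the number of zones that it traverses. Schöbel and Urban showed that fitting such a tariff to reference prices with least total absolute deviation is NP-hard, whereas the best flat tariff is found in linear time. We ask which fraction of the deviation of the flat tariff a polynomial algorithm can be guaranteed to remove when some zone tariff meets all reference prices. Unless P = NP, this fraction is zero on arbitrary networks, in all four variants of the problem.

We then consider a single line, with connected zones or with multiple counting. Without the no-elongation property, the fraction is again zero. If this property is the only constraint on the prices, there is a threshold at one half. A fraction $1/2-\varepsilon$ can be removed whenever a fixed positive share of the passengers has the lowest reference price. Removing $1/2+\varepsilon$ is NP-hard even if this share is at least one half. Without an assumption on the share, we remove $1/3-\varepsilon$. The hardness at one half uses exponentially large prices and passenger numbers. For polynomially many passengers, a fraction $1-\varepsilon$ can be removed in quasi-polynomial time.

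**Keywords:** public transport, fare planning, zone tariffs, hardness of approximation, linear programming

## 1 Introduction

### 1.1 Zone Tariffs and Flat Tariffs

An operator who introduces a new tariff usually wants its fares to stay close to certain reference prices, such as the former fares. Schöbel and Urban [SU25] measure closeness by the sum of absolute deviations over all passengers. A best *flat tariff* is then given by a weighted median. A *zone tariff* can follow the reference prices more closely, but finding a best one is NP-hard.

This leaves open how good an efficiently computed zone tariff can be. Approximation ratios do not answer the question. For connected zones, the reduction in [SU25] already makes it hard to decide whether the optimal deviation is zero, so no finite ratio is possible. An algorithm might nevertheless always remove 99% of the deviation of the flat tariff. We therefore use the flat tariff as the benchmark, and we consider the favorable case in which some zone tariff has no deviation at all.

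### 1.2 Literature Review

**Zone Tariffs with Reference Prices.** Hamacher and Schöbel [HS04] and Babel and Kellerer [BK03] prove NP-hardness for the maximum deviation. The closest work to ours is [SU25], which treats the sum of deviations. It proves NP-hardness for two arbitrary zones and for connected zones on trees, and it gives polynomial algorithms for setting the prices when the zones are fixed. It also includes the no-elongation and no-stopover properties of [SU22]. We are not aware of earlier approximability bounds relative to the flat tariff.

**Zone Tariffs Maximizing the Revenue.** Otto and Boysen [OB17] analyze the complexity of revenue maximization. For given prices on trees, Hoefer et al. [HKP+25] obtain a sublogarithmic approximation ratio. Fiorini et al. [FLPP26] give approximation algorithms for a version with hard budgets. These guarantees concern a different objective.

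**Methods.** The relative improvement over the median is the goodness-of-fit measure of Koenker and Machado [KM99]. Our results that nothing beats the flat tariff are in the spirit of approximation resistance [Hås01]. Our rounding is systematic sampling [Mad49] combined with a random scale factor.

The main lower bound starts from Label Cover [ALM+98, Raz98, Fei98] and ends with the usual decoding of short lists of labels. It compares positions at many scales, as do the gap instances for Maximum Acyclic Subgraph in [CMM07, GMR08]. Lemma 11 is a version of the local repetition lemma of [FKT17].

### 1.3 Our Contribution

Table 1 shows the infimum of all $c$ such that a polynomial algorithm achieves at most $c$ times the deviation of the flat tariff whenever deviation zero is possible.

| network | variants | no-elong. | no-stop. | $c$ | reference |
|---|---|---|---|---|---|
| arbitrary | all four | w/wo | w/wo | $1$ | Thm. 5 |
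| line | MA, MC, SC | wo | w/wo | $1$ | Thm. 7 |
| line, share $\ge\delta$ | MA, MC, SC | w | wo | $1/2$ | Thms. 8, 12 |
| line | MA, MC, SC | w | wo | in $[1/2,\,2/3]$ | Thms. 8, 12 |
| line | MA, MC, SC | w | w | $\ge 1/2$ | Thm. 12 |

*Table 1: Results assuming P ≠ NP (w = with, wo = without). The variants are defined in Section 2. The share is that of the passengers with the lowest reference price, and $\delta\in(0,1/2]$ is fixed.*

The main result is the threshold $1/2$. It shows that the loss of a simple rounding procedure is unavoidable, already on one line. Its proof uses numbers of polynomial encoding length but exponential size. By Theorem 8, polynomially many passengers cannot suffice unless NP has quasi-polynomial algorithms.

Section 2 fixes the notation. Section 3 treats arbitrary networks, and Sections 4 and 5 treat lines without and with the no-elongation property. Section 6 lists what remains open.

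## 2 General Problem Description

A public transport network (PTN) is a connected simple graph $(V,E)$ with $n=|V|$ stations. We are given a set $D$ of ordered pairs of distinct stations, the OD pairs. Each $d\in D$ has a fixed path $W_d$, a rational reference price $r_d\ge0$ and $t_d\in\mathbb N_{\ge1}$ passengers. Numbers are encoded in binary, and we write $t(D')=\sum_{d\in D'}t_d$.

Given a partition of $V$ into zones, an edge between two different zones is a *border*. Let $b(W)$ be the number of borders on a path $W$. With *multiple counting* (M), we set $\sigma(W)=1+b(W)$. With *single counting* (S), $\sigma(W)$ is the number of different zones that $W$ meets.

**Definition 1** (Zone tariff design problem [SU25]). Given also $N\in\mathbb N_{\ge1}$, find a partition into at most $N$ zones and a price function $P\colon\mathbb N_{\ge1}\to\mathbb R_{\ge0}$ that minimize the *deviation*
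$$\sum_{d\in D}t_d\,|r_d-P(\sigma(W_d))|.$$
Zones are either arbitrary (A) or must induce connected subgraphs (C). This gives the variants ZD-MA, ZD-MC, ZD-SA and ZD-SC.

Two properties may be required in addition.

- The *no-elongation property* says that dropping the last edge of a path never raises its price. It holds if $P$ is nondecreasing.
- The *no-stopover property* says that splitting a path at a station never lowers the total price. It holds if $\max P\le2\min P$.

We denote the optimal deviation by $z^*$ and set $z_{\rm flat}=\min_f\sum_d t_d|r_d-f|$. A flat tariff is a zone tariff with both properties, so $z^*\le z_{\rm flat}$.

**Definition 2** (Exact instance). An instance is *exact* if $z^*=0$ for the variant and the properties under consideration.

**Remark 3.** A *line* is a PTN that is a path graph. On a line, we assume that every $W_d$ is the unique simple path, and we call such paths *intervals*. For ZD-MA, ZD-MC and ZD-SC, every interval $I$ has $\sigma(I)=1+b(I)$, so only the set of borders matters. For connected zones, any set of at most $N-1$ borders is feasible. For ZD-MA with $N\ge2$, any set is feasible. Applying the no-elongation property to the prefixes of the line shows that $P$ must be nondecreasing on all values attained by intervals.

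**Remark 4.** In Sections 3 and 4, every OD pair has one passenger, one path $W^*$ has reference price 2, and all other paths have reference price 1. Then $z_{\rm flat}=1$. A partition *isolates* $W^*$ if no other path $W_d$ has the same value of $\sigma$. If it does, prices in $\{1,2\}$ give deviation 0. If it does not, every price function gives deviation at least 1.

## 3 Arbitrary Networks

We begin with a short reduction that covers all variants.

**Theorem 5.** *For each of ZD-MA, ZD-MC, ZD-SA and ZD-SC, it is NP-hard to distinguish $z^*=0$ from $z^*=z_{\rm flat}>0$*

- *with/without requiring the no-elongation property,*
- *with/without requiring the no-stopover property,*
- *even if $N=3$, all $t_d=1$, all $r_d\in\{1,2\}$, and every path has at most three edges.*

*Proof.* We reduce from Set Splitting [GJ79, Problem SP4].

**Instance:** a family of three-element subsets of a finite set.
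**Question:** Can the elements be 2-colored so that no member of the family is monochromatic?

The PTN is complete, so every zone is connected. Let $W^*=(q_0,q_1,q_2)$, and let its two edges be paths of price 1. Below we specify a list of triples $(u,v,w)$ of stations. For each triple we add a new station $o$ and the paths $(o,u,v)$ and $(o,u,v,w)$ of price 1. Consider the condition
$$\sigma(W^*)=3\quad\text{and}\quad\sigma((u,v,w))\le2\ \text{ for all listed triples.}\tag{1}$$

If (1) holds, we put each $o$ into the zone of its $u$ and use the prices $(1,1,2,2,\dots)$. This tariff has both properties and deviation 0. If $\sigma(W^*)\le2$, one edge of $W^*$ has the same value of $\sigma$. If $\sigma(W^*)=3$ and a triple has value 3, one of its two paths has value 3. By Remark 4, it remains to choose triples such that (1) is satisfiable exactly for yes-instances.

*Multiple counting.* For every element $x$, we take stations $x,\bar x$ and the triples $(x,q_0,\bar x)$ and $(x,q_1,\bar x)$. Under (1), one of $x,\bar x$ lies in the zone of $q_0$ and the other in the different zone of $q_1$. For every set $\{x,y,z\}$, we add the triple $(x,\bar y,z)$. It has value at most 2 if and only if $x,y,z$ are not all in one zone. Conversely, a valid coloring gives (1) with two zones, where $q_2$ joins $q_0$.

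*Single counting.* Indices are taken modulo 3. For every element $x$ and every $i$, we take stations $x_i,\bar x_i$. For $v\in\{x_i,\bar x_i\}$, the triple $(v,q_i,q_{i+1})$ forces $v$ into the zone of $q_i$ (color 0) or of $q_{i+1}$ (color 1).

For $(v,v')=(x_i,\bar x_{i+1})$ and $(v,v')=(\bar x_i,x_{i+1})$, we add the triples $(v,q_{i+2},v')$ and $(v,q_i,v')$. They exclude exactly the color pairs $(0,0)$ and $(1,1)$. Hence $x_0,x_1,x_2$ have a common color, which can be either one. For every set $\{x,y,z\}$, we add $(x_0,y_1,z_2)$. This triple meets three zones exactly if its three colors agree. ∎

## 4 Lines Without the No-Elongation Property

On a line, paths cannot select stations freely. We first show that isolating a single interval can still enforce many equations.

**Lemma 6.** *Let $\mathcal T$ be a family of intervals that have at least two edges and contain neither end edge of the line. Let $W^*\in\mathcal T$, fix a set of borders, and put $k=b(W^*)$. The following are equivalent:*

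1. *No nonempty proper subinterval and no proper superinterval of a member of $\mathcal T$ has $k$ borders.*
2. *Every $I\in\mathcal T$ has $k$ borders, and all four edges at the two end stations of $I$ are borders.*

*Proof.* Under 2, the subintervals have fewer than $k$ borders and the superintervals have more.

Assume 1. Then the first and last edges of $W^*$ are borders, so $k\ge2$. Also, the whole line has more than $k$ borders. Let $I\in\mathcal T$, let $e$ be an adjacent edge outside $I$, and let $e'$ be the first or last edge of $I$.

We shrink the whole line to $I+e$ edge by edge. The number of borders changes by at most one in each step and never equals $k$, so $b(I+e)\ge k+1$. Growing a single edge to $I-e'$ shows in the same way that $b(I-e')\le k-1$. Thus $b(I)=k$, and $e$ and $e'$ are borders. ∎

**Theorem 7.** *For ZD-MA, ZD-MC and ZD-SC without the no-elongation property, it is NP-hard to distinguish $z^*=0$ from $z^*=z_{\rm flat}>0$*

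- *with/without requiring the no-stopover property,*
- *even if the PTN is a line, $N=n$, all $t_d=1$ and all $r_d\in\{1,2\}$.*

*Proof.* We reduce from Exact Cover by 3-Sets [GJ79, Problem SP2].

**Instance:** a family $\mathcal F$ of three-element subsets of $\{1,\dots,m\}$, where $3\mid m$.
**Question:** Does $\mathcal F$ contain a partition of $\{1,\dots,m\}$?

*A table.* Let $M=3m^2+1$, and call $s_v=v+Mv^2+M^2v^3$ the *token* of $v$. A sum of three tokens determines the first three power sums of their elements, and hence the multiset of these elements. The same follows for a sum of two tokens. Put $c=3s_m$ and $R=m(m-1)+1$.

We look for a table with entries $x_{j,i}\in S_{j,i}\subseteq\{0,\dots,c\}$, for $0\le j\le R$ and $1\le i\le m$. Rows $j-1$ and $j$ must have the same $i$-th prefix sum for all $i\in K_j$. The sets are as follows.

- In row 0, $S_{0,i}=\{s_i\}$.
- For $0<j<R$, each $S_{j,i}$ is the set of all tokens, and $K_j=\{0,\dots,m\}\setminus\{i_j\}$. Here $i_j$ runs $m$ times through $1,\dots,m-1$.
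- In row $R$, $S_{R,i}$ consists of the token sums of the members of $\mathcal F$ if $3\mid i$, and $S_{R,i}=\{0\}$ otherwise. We set $K_R=\{0,3,\dots,m\}$.

Each intermediate row either keeps or swaps the tokens in positions $i_j$ and $i_j+1$. By bubble sort, the possible rows $R-1$ are exactly the permutations of the tokens. So a table exists if and only if $\mathcal F$ contains a partition.

*The line.* We call each edge either *fixed* or *free* and use two types of *cells*:

- type A: 1 fixed edge, then $c$ free edges, then $c+1$ fixed edges;
- type B: $c+1$ fixed edges, then $c$ free edges, then 1 fixed edge.

A *stretch* consists of $m$ cells of one type, with cell boundaries numbered $0,\dots,m$. Each row is represented by four stretches of types A, A, B, B. We concatenate all rows and add a fixed edge at both ends of the line.

Each interval of $\mathcal T$ joins a position in one stretch to the same position in the next. We use

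- all positions that touch no free edge, if the two stretches have the same type;
- all cell boundaries, from the second to the third stretch of a row;
- the cell boundaries in $K_j$, from row $j-1$ to row $j$.

A second family $\mathcal A$ has one interval for each $j$, $i$ and $h\in\{0,\dots,c\}\setminus S_{j,i}$. It starts at the right end of the free edges of cell $i$ in the second stretch of row $j$. It ends $h+1$ edges into cell $i$ of the third stretch.

Choose any $W^*\in\mathcal T$. The paths of price 1 are the members of $\mathcal A$ and the intervals in statement 1 of Lemma 6. None of them is $W^*$, because all members of $\mathcal T$ have equal length and none starts at a station touching a free edge.

*Correctness.* Suppose that $W^*$ is isolated. Every fixed edge touches an end station of a member of $\mathcal T$, so it is a border by Lemma 6. All members of $\mathcal T$ have $k$ borders. Comparing the member at boundary $i$ with the one at boundary 0 shows that the two stretches have equally many borders in their first $i$ cells.

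Hence cell $i$ has the same number $x_{j,i}$ of free borders in all four stretches of row $j$, and the prefix conditions hold. The member of $\mathcal A$ for $(j,i,h)$ has $k+h-x_{j,i}$ borders. Therefore $x_{j,i}\ne h$, which gives $x_{j,i}\in S_{j,i}$.

Conversely, given a table, we take as borders all fixed edges and $x_{j,i}$ free edges in each corresponding cell. Then statement 2 of Lemma 6 holds, and no member of $\mathcal A$ has $k$ borders. So $W^*$ is isolated, and Remark 4 completes the proof. ∎

## 5 Lines With the No-Elongation Property

The exact tariff in Section 4 charges more for $k$ borders than for $k+1$. We now forbid this.

Let $\rho_0<\dots<\rho_L$ be the distinct reference prices. For each *level* $l\in\{1,\dots,L\}$, put
$$D_l^+=\{d:r_d\ge\rho_l\},\qquad D_l^-=D\setminus D_l^+,\qquad F_l=(\rho_l-\rho_{l-1})\min\{t(D_l^-),t(D_l^+)\}.$$
The deviation of any tariff equals
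$$\int_0^\infty t\big(\{d:\ \text{exactly one of } r_d \text{ and } P(\sigma(W_d)) \text{ exceeds }\theta\}\big)\,d\theta.\tag{2}$$
A weighted median is on the side of the majority at every level. Hence $z_{\rm flat}=\sum_lF_l$.

### 5.1 Algorithms

**Theorem 8.** *Fix $\varepsilon>0$ and $\delta\in(0,1]$. Consider an exact instance of ZD-MA, ZD-MC or ZD-SC on a line, where the no-elongation property is required and the no-stopover property is not. One can compute a feasible tariff with deviation at most*

1. *$(1/2+\varepsilon)\,z_{\rm flat}$ in polynomial time, if at least $\delta\,t(D)$ passengers have the lowest reference price;*
2. *$(2/3+\varepsilon)\,z_{\rm flat}$ in polynomial time;*
3. *$\varepsilon\,z_{\rm flat}$ in time $n^{O(\log t(D))}$ times a polynomial in the input length.*

*Proof.* We may assume that $\varepsilon<1$, and it suffices to prove the bounds with $3\varepsilon$ in place of $\varepsilon$.

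Given borders and cut-offs $K_l\in\mathbb Z\cup\{\infty\}$, we charge
$$\rho_0+\sum_{l:\,b(W)\ge K_l}(\rho_l-\rho_{l-1})$$
for a path $W$. This price function is nondecreasing. Level $l$ *errs* on $d\in D_l^+$ if $b(W_d)<K_l$, and on $d\in D_l^-$ if $b(W_d)\ge K_l$. Its *cost* is $\rho_l-\rho_{l-1}$ times the number of passengers on whom it errs. The deviation is at most the sum of the costs. One of the choices $K_l\in\{0,\infty\}$ always has cost $F_l$.

*Relaxation.* Write $x(W)=\sum_{e\in W}x_e$ and consider the following system in $x\in[0,1]^E$ and $k\in\mathbb R^L$:
$$x(W_d)\le k_l-1\ \ (d\in D_l^-),\qquad x(W_d)\ge k_l\ \ (d\in D_l^+),\qquad x(E)\le N-1.\tag{3}$$
The last constraint is omitted for ZD-MA with $N\ge2$. By exactness and Remark 3, there is an integral solution with $1\le k_l<n$. Every solution has $k_1\ge1$ and $k_{l+1}\ge k_l+1$, so $k_l\ge l$.

Let $\eta_j=(\varepsilon^2\delta/2)^j$ for $1\le j\le\lceil1/\varepsilon\rceil$, and let $M$ be an integer constant exceeding all $1/\eta_j$. By enumeration and linear programming, we find a solution of (3) in which $k_l$ is integral for all $l\le M$. In particular, every $k_l\le M$ is integral.

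*Rounding.* For a parameter $\eta\le\varepsilon$, draw $\nu\in[1-\eta,1]$ and $\theta\in[0,1)$ independently and uniformly. Let $X_i$ be the sum of $x$ over the first $i$ edges. We make edge $i$ a border if
$$\lfloor\nu X_i+\theta\rfloor>\lfloor\nu X_{i-1}+\theta\rfloor.$$
For fixed $\nu$, the number $b(I)$ is $\nu x(I)$ rounded up or down, and its expectation is $\nu x(I)$. In particular, the bound on the number of zones is respected.

Suppose that $\eta(k_l-1)\ge1/\varepsilon$, and let $\{\cdot\}$ denote the fractional part. There are two useful cut-offs.

- The cut-off $\lceil\nu(k_l-1)\rceil+1$ never errs on $D_l^-$. It errs on each member of $D_l^+$ with probability at most $1-\nu+\{-\nu(k_l-1)\}$.
- The cut-off $\lfloor\nu k_l\rfloor$ never errs on $D_l^+$. It errs on each member of $D_l^-$ with probability at most $1-\nu+\{\nu k_l\}$.

We choose the one that does not err on the side with more passengers. The fractional part has mean at most $1/2+\varepsilon$ on any interval of length at least $1/\varepsilon$. Thus
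$$\eta(k_l-1)\ge1/\varepsilon\quad\Longrightarrow\quad\mathbb E[\text{cost of level }l]\le(1/2+2\varepsilon)F_l.\tag{4}$$

The randomness can be removed. The borders are constant on each face of the arrangement of the $O(n^2)$ lines $\nu X_i+\theta\in\{0,\dots,n\}$ in the $(\nu,\theta)$-plane. We try all faces that meet the range of $(\nu,\theta)$. For each, we compute optimal nondecreasing prices by the polynomial algorithm of [SU25].

*Claim 1.* The ranges $(\varepsilon\delta/\eta_j,\ 2/(\varepsilon\eta_j)]$ are pairwise disjoint. Choose $\eta=\eta_j$ such that the levels with $k_l$ in this range have $\sum F_l\le\varepsilon z_{\rm flat}$, and pay $F_l$ for each of them. Levels above the range are covered by (4).

Below the range, $k_l$ is integral, and we take $K_l=k_l$. This cut-off never errs on $D_l^-$. It errs on a member of $D_l^+$ with probability at most $\eta k_l\le\varepsilon\delta$. The assumption gives $\delta\,t(D_l^+)\le\min\{t(D_l^-),t(D_l^+)\}$, so the expected cost is at most $\varepsilon F_l$. The total is at most $(1/2+3\varepsilon)z_{\rm flat}$.

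*Claim 2.* Let $F'=\sum_{l\le M}F_l$ and $F''=\sum_{l>M}F_l$. Keep only the levels $l\le M$ in (3) and fix their integral $k_l$. The remaining system has an interval matrix, which is totally unimodular. So we can compute an integral $x$, and it yields deviation at most $F''$.

Since $M\ge1/\varepsilon^2$, rounding with $\eta=\varepsilon$ yields deviation at most $F'+(1/2+2\varepsilon)F''$ by (4). The average of these two bounds with weights $1/3$ and $2/3$ is at most $(2/3+2\varepsilon)z_{\rm flat}$.

*Claim 3.* Group the levels by which side has fewer passengers and by $\lfloor\log_{1+\varepsilon}\rfloor$ of the number of passengers on that side. There are $O(1+\log t(D))$ groups. Choose one level from each, enumerate their values $k_l$, and find an integral $x$ for these levels as in Claim 2. Every level uses the cut-off of its representative. Because the sets $D_l^+$ are nested, its cost is at most $\varepsilon F_l$. ∎

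### 5.2 A Matching Lower Bound

The rounding loses because intervals of equal fractional length may receive different numbers of borders. We turn this into a reduction.

The line will consist of many copies of one block, and each level compares shifted views of two blocks. Lemma 11 implies that noticeably more than half of these comparisons can succeed only if many views are identical. Identical shifted views make the borders periodic. The numbers of borders per period then solve a hard system of inequalities.

We use the following consequence of the PCP theorem and parallel repetition [ALM+98, Raz98, Fei98].

**Label Cover.** *For every $\zeta>0$ there are constants $Q$ and $\Delta$ for which the following task is NP-hard. The input is a bipartite graph of maximum degree at most $\Delta$, whose left vertices $u\in U$ all have the same positive degree, and a map $\pi_{uv}\colon\{1,\dots,Q\}\to\{1,\dots,Q\}$ for each edge. A labeling of the vertices satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. The task is to distinguish whether some labeling satisfies all edges or none satisfies more than a fraction $\zeta$.*

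Fix $\varepsilon\in(0,1/8]$ and put
$$w=\lceil1/\varepsilon\rceil,\qquad J=w!,\qquad\zeta=\varepsilon/(2J).$$
Note that $J>2w$. From now on, a *constant* is a number bounded in terms of $\varepsilon$ alone.

**The inequalities.** We take variables $y_{u\ell}$ for $u\in U$ and $1\le\ell\le Q$, and the conditions
$$y_{u\ell}\ge0,\qquad\sum_\ell y_{u\ell}=1,\qquad\sum_{\ell:\,\pi_{uv}(\ell)=j}y_{u\ell}=\sum_{\ell:\,\pi_{u'v}(\ell)=j}y_{u'\ell}.$$
The last one is imposed for all labels $j$ and all distinct $u,u'$ with a common neighbor $v$.

Writing each equation as two inequalities gives a family $\Lambda$ of $O(|U|)$ inequalities
$$\lambda(y)=\lambda_0+\sum_{u,\ell}\lambda_{u\ell}y_{u\ell}\ge0$$
with coefficients in $\{0,\pm1\}$. Each $\lambda$ belongs to a set $U_\lambda$ of one or two left vertices. Each single inequality is satisfied by some 0/1 vector. A labeling that satisfies all edges gives a 0/1 vector that satisfies all of $\Lambda$.

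**Lemma 9.** *Let $U'\subseteq U$ with $|U'|\ge\varepsilon|U|$. For $u\in U'$, let $e_u\in\{1,\dots,J\}$ and $Y_{u\ell}\in\mathbb Z$. Suppose that*
$$\lambda_0e_u+\sum_{u'\in U_\lambda,\ \ell}\lambda_{u'\ell}Y_{u'\ell}\ge0\qquad\text{whenever }u\in U_\lambda\subseteq U'.$$
*Then some labeling satisfies more than a fraction $\zeta$ of the edges.*

*Proof.* Each vector $Y_u$ is nonnegative and has sum $e_u$, so its support has between 1 and $J$ labels. For a right vertex $v$, the image of this support under $\pi_{uv}$ is the same for all neighbors $u\in U'$. Label $v$ uniformly at random from this image, and give each $u\in U'$ any label from its support. Every edge at $U'$ is satisfied with probability at least $1/J$, and $\varepsilon/J>\zeta$. ∎

**The walks.** Color $U$ with a constant number of colors $c(u)\in\{0,1,\dots\}$ so that vertices with a common neighbor have different colors. Set
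$$B=20J^2Q,\qquad B_{u\ell}=B^{Qc(u)+\ell},\qquad g_{u\ell}=B_{u\ell}+y_{u\ell}.$$
Let $\alpha$ and $\beta$ be positive integer constants, to be chosen in Lemma 10. The *directions* of $u$ are the $Q+3$ affine functions $1,\alpha,\beta,g_{u1},\dots,g_{uQ}$ of $y$. For $a\in A:=\{0,\dots,w-1\}^{Q+3}$, let $a^u$ be the combination of these directions with coefficient vector $a$.

For $\lambda\in\Lambda$, put $\mu_\lambda=2J\lambda(y)+1$. Then
$$\mu_\lambda=\sum_{u,\ell}2J\lambda_{u\ell}\,g_{u\ell}+\Big(1+2J\lambda_0-2J\sum_{u,\ell}\lambda_{u\ell}B_{u\ell}\Big)\cdot1.\tag{5}$$
We expand (5) as $\xi_1+\dots+\xi_R$, where each $\xi_i$ is $\pm g_{u\ell}$ or $\pm1$. The number $R$ is a constant. At least one term is $\pm1$, because the bracket is odd.

A *run* in direction $\xi$ consists of $J$ steps, each of which adds $\xi$. Starting at the zero function, we perform runs in the directions
$$\beta,\ \alpha,\ \xi_1,\ \alpha,\ \xi_2,\ \dots,\ \alpha,\ \xi_R,\ \alpha,\ -\beta,\ \underbrace{-\alpha,\dots,-\alpha}_{R+1}.$$
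This walk ends at $J\mu_\lambda$. Let $\Gamma_\lambda$ be the set of affine functions that it visits, and let
$$\Pi_\lambda=\{p+a^u-\tilde a^u:\ p\in\Gamma_\lambda,\ u\in U_\lambda,\ a,\tilde a\in A\}.$$
The directions $\alpha$ and $\beta$ serve to make this set sortable without knowing $y$.

**Lemma 10.** *The constants $\alpha,\beta$ can be chosen such that, for every $\lambda$, the difference of any two distinct functions in $\Pi_\lambda$ has the same nonzero sign at all 0/1 vectors $y$ with $\lambda(y)\ge0$.*

*Proof.* Write a point of the walk as $i\alpha+j\beta+\varphi$, where $\varphi$ is the sum of the $\xi$-steps made so far. A difference of two functions in $\Pi_\lambda$ is the difference of two walk points plus a combination of directions with coefficients of absolute value less than $2w<J$.

Its coefficient of $\alpha$ is bounded independently of $\alpha$ and $\beta$, and so is its part without $\alpha$ and $\beta$. We choose first $\alpha$ and then $\beta$ large enough. The sign is then fixed unless the coefficients of $\alpha$ and $\beta$ both vanish.

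In that case, the two walk points have $|i-i'|<J$ and $|j-j'|<J$. The coordinates $(i,j)$ traverse the boundary of the rectangle $[0,(R+1)J]\times[0,J]$. We have $\varphi=0$ along the left side and $\varphi=J\mu_\lambda$ along the right and bottom sides. Along the top side, $\varphi$ changes only at $i=J,2J,\dots,RJ$, by one run each time. So $\varphi-\varphi'$ is either $\pm J\mu_\lambda$ or a sum of at most $J$ steps in one direction.

The difference therefore has the form
$$c_0+\sum_{u\in U_\lambda,\,\ell}c_{u\ell}\,g_{u\ell}+\kappa J\mu_\lambda,\qquad\kappa\in\{0,\pm1\}.$$
All coefficients $c_0,c_{u\ell}$ have absolute value less than $2J$, and $|c_0|<J$ if $\kappa\ne0$. There are three cases.

- If some $c_{u\ell}\ne0$, then $\sum c_{u\ell}B_{u\ell}$ is a nonzero multiple of $B$, since the powers of $B$ involved are distinct. The remaining terms total at most $13J^2Q<B$ in absolute value.
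- If all $c_{u\ell}=0$ and $\kappa\ne0$, the sign is $\kappa$, because $J\mu_\lambda\ge J>|c_0|$.
- Otherwise, the difference does not depend on $y$. ∎

**The pairs of positions.** For $k\in\mathbb N_{\ge1}$, we draw two strings $s,s'\in\{0,1\}^k$ as follows. Choose $j\in\{1,\dots,k\}$ and a common prefix of length $j-1$ uniformly. Set $s_j=0$ and $s'_j=1$, and choose all remaining bits independently and uniformly. Then $s$ always precedes $s'$ lexicographically. Nevertheless, functions with few values can hardly tell the two strings apart.

**Lemma 11.** *If $\varphi,\psi\colon\{0,1\}^k\to\mathbb R$ take at most $H$ values each, then*
$$\Pr[\varphi(s)>\psi(s')]+\Pr[\psi(s)>\varphi(s')]\le1+4\sqrt{(\ln H)/k}.$$

*Proof.* Let $\chi=(\varphi,\psi)$. Given $j$ and the prefix, $\chi(s)$ and $\chi(s')$ are independent. Let $\gamma$ be the total variation distance between their conditional distributions.

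Let $S$ be a uniform string. By Pinsker's inequality, the mutual information of $\chi(S)$ and $S_j$ given this prefix is at least $\gamma^2/2$. The entropy of $\chi(S)$ is at most $2\ln H$. The chain rule thus gives $k\,\mathbb E[\gamma^2]/2\le2\ln H$, so $\mathbb E[\gamma]\le2\sqrt{(\ln H)/k}$.

Exchanging $\chi(s)$ and $\chi(s')$ changes the conditional probability of any event by at most $2\gamma$. Hence
$$\Pr[\psi(s)>\varphi(s')]\le\Pr[\psi(s')>\varphi(s)]+2\,\mathbb E[\gamma].$$
The event on the right is disjoint from $\varphi(s)>\psi(s')$. ∎

We can now prove the main result.

**Theorem 12.** *Let $\varepsilon>0$. For ZD-MA, ZD-MC and ZD-SC with the no-elongation property and with numbers encoded in binary, it is NP-hard to distinguish $z^*=0$ from $z^*>(1/2-\varepsilon)\,z_{\rm flat}$*

- *with/without requiring the no-stopover property,*
- *even if the PTN is a line and $N=n$,*
- *even if at least half of the passengers have the lowest reference price.*

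*Proof.* We prove the claim with $4\varepsilon$ in place of $\varepsilon$. Let a Label Cover instance be given, and identify $U$ with $\mathbb Z_m$.

*Step 1: The line.* Let $\Omega$ be an integer constant larger than $2|p(y)|$ for all $\lambda$, all $p\in\Pi_\lambda$ and all 0/1 vectors $y$.

A *block* has one *marked station* $(\lambda,p)$ for each $\lambda\in\Lambda$ and $p\in\Pi_\lambda$. These stations are ordered first by $\lambda$ and then by the order from Lemma 10. Consecutive marked stations of the form $(\lambda,p)$ and $(\lambda,p+1)$ are joined by one edge. All other consecutive marked stations are joined by a path of $2\Omega$ edges.

Let $n_0=O(m)$ be the number of edges of a block, and set
$$H=2n_0(n_0+1)+1,\qquad k=\lceil4\varepsilon^{-2}\ln H\rceil.$$
We take $K=2^km$ blocks, which is a polynomial number. They are indexed by $(s,i)\in\{0,1\}^k\times\mathbb Z_m$ and arranged in lexicographic order. The $j$-th block $C$ has the offset
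$$o(C)=(K^2j+j^2)(|\Lambda|+2)\,\Omega.$$
Different pairs of blocks have different offset differences, because such a difference determines both $j'-j$ and $j'^2-j^2$.

We join consecutive blocks by paths of $\max_Co(C)$ edges and append one edge at the right end. If $\lambda$ is the $h$-th inequality, the *height* of the station $(\lambda,p)$ in block $C$ is the affine function $o(C)+h\Omega+p(y)$.

*Step 2: The tests.* For $u\in U$, let
$$X_u=\{(\lambda,\,p-a^u):\ u\in U_\lambda,\ p\in\Gamma_\lambda,\ a\in A\}.$$
For $x=(\lambda,q)\in X_u$ and $a\in A$, we write $x+a$ for the marked station $(\lambda,q+a^u)$. The *anchor* of $u$ is $x_u=(\lambda_u,0)\in X_u$, where $\lambda_u$ is the inequality $y_{u1}\ge0$.

A random *test* $\tau$ consists of independent uniform $u,i\in\mathbb Z_m$ and $a,a'\in A$, and of an independent pair $(s,s')$ as in Lemma 11. Its blocks are $C=(s,i)$ and $C'=(s',u-i)$. The block $C$ lies to the left of $C'$, and the two blocks determine $u$.

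For $x\in X_u$, let $I_\tau(x)$ be the interval from $x+a$ in $C$ to $x+a'$ in $C'$. Let $I_\tau^+$ be $I_\tau(x_u)$ extended by one edge to the right. The height difference along $I_\tau(x)$ does not depend on $x$. It equals
$$c_\tau(y)=o(C')-o(C)+a'^u(y)-a^u(y).$$

The order of the values $c_\tau(y)$, including ties, is the same for all 0/1 vectors $y$. For tests with different pairs of blocks, the offsets decide it. For tests with the same pair, it follows from Lemma 10 applied to $\lambda_u$. We can therefore compute the rank $l(\tau)\in\{1,\dots,L\}$ of $c_\tau$ among the distinct values.

*Step 3: Prices and passengers.* Each test has probability $\omega_\tau/Z$, where $\omega_\tau$ is a positive integer and $Z=m^2|A|^2k4^k$. Put
$$G=w\Big(Z+2Z\sum_\tau|X_u|\Big),\qquad\rho_0=\sum_{l=1}^LG^l,\qquad\rho_l=\rho_{l-1}+G^l.$$
A test $\tau$ of rank $l$ contributes the following OD data:

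| path | reference price | passengers |
|---|---|---|
| $I_\tau(x)$ for each $x\in X_u$ | $\rho_{l-1}$ | $2Z\,G^{L-l}$ |
| $I_\tau^+$ | $\rho_l$ | $\omega_\tau\,G^{L-l}$ |

If an interval occurs several times, we add its passenger numbers. Its reference price is unambiguous. Indeed, coinciding intervals of the same kind have the same function $c_\tau$. If $I_\tau^+=I_{\tau'}(x)$, then $c_{\tau'}=c_\tau+1$ and hence $l(\tau')=l(\tau)+1$. The instance has polynomial encoding length.

Let $Z_l\ge1$ be the sum of $\omega_\tau$ over the tests of rank $l$. By the choice of $G$, all tests of higher rank together contribute at most $\varepsilon G^{L-l}$ passengers. Therefore
$$t(D_l^+)\le(1+\varepsilon)Z_l\,G^{L-l}\le2Z\,G^{L-l}.$$
For $l=1$, this shows that at least half of the passengers have the reference price $\rho_0$. The flat price $\rho_0$ gives
$$z_{\rm flat}\le\sum_lG^l\,t(D_l^+)\le(1+\varepsilon)\,Z\,G^L.\tag{6}$$

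*Step 4: Satisfiable instances are exact.* Let the 0/1 vector $y$ satisfy all of $\Lambda$. At $y$, the heights of consecutive marked stations increase by at least one and by at most the number of edges between them. We place that many borders between them, as far to the left as possible. We also make the last edge of the line a border.

Then $b(I_\tau(x))=c_\tau(y)$ and $b(I_\tau^+)=c_\tau(y)+1$. For $b$ borders, we charge $\rho_j$, where $j$ is the number of distinct values $c_\tau(y)$ smaller than $b$. This meets all reference prices. The prices are nondecreasing and lie in $[\rho_0,2\rho_0]$, so both properties hold.

*Step 5: A good tariff passes many tests.* Now let a tariff with the no-elongation property have deviation at most $(1/2-4\varepsilon)z_{\rm flat}$. It remains to show that Lemma 9 applies. We say that $\tau$ is *passed* if $b(I_\tau^+)>b(I_\tau(x))$ for all $x\in X_u$.

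Consider (2) for $\theta\in(\rho_{l-1},\rho_l)$. If some $I_\tau(x)$ of rank $l$ costs more than $\theta$, the integrand is at least $2ZG^{L-l}$. Otherwise, by Remark 3, $I_\tau^+$ costs at most $\theta$ for every failed test of rank $l$. In both cases, the integrand is at least $G^{L-l}$ times the sum of $\omega_\tau$ over these failed tests.

So the deviation is at least $ZG^L\Pr[\tau\text{ fails}]$. With (6), we obtain
$$\Pr[\tau\text{ is passed}]\ge1/2+3\varepsilon.\tag{7}$$

*Step 6: Many views coincide.* Let $f_C(x)$ be the number of borders to the left of station $x$ of block $C$. Define the *view*
$$V_u(C,a)=\big(f_C(x+a)-f_C(x_u+a)\big)_{x\in X_u},$$
and let $\Phi_u(C,a)$ be the sum of its entries. A view has at most $n_0+1$ entries, each of absolute value at most $n_0$. So $\Phi_u$ takes at most $H$ values. Call $a$ *active* for $(C,u)$ if the edge to the right of $x_u+a$ in $C$ is a border.

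If $\tau$ is passed, then $a'$ is active for $(C',u)$, and $b(I_\tau(x))\le b(I_\tau(x_u))$ for all $x$. These inequalities say that $V_u(C',a')\le V_u(C,a)$ in every entry. Thus either the two views are equal or $\Phi_u(C,a)>\Phi_u(C',a')$.

We bound the probability of the second alternative. For fixed $u,i,a,a'$, apply Lemma 11 to
$$\varphi(s)=\Phi_u((s,i),a),\qquad\psi(s)=\Phi_u((s,u-i),a').$$
The two probabilities in the lemma are those of the second alternative for $(i,a,a')$ and for $(u-i,a',a)$. The map between these two choices is an involution that preserves the uniform distribution. Hence the second alternative has probability at most $1/2+2\sqrt{(\ln H)/k}\le1/2+\varepsilon$.

By (7), with probability at least $2\varepsilon$ the views are equal and $a'$ is active. Let $q(C',u)$ be the largest fraction of $A$ that consists of active elements with a common view. Conditioning on everything except $a'$ gives $\mathbb E[q(C',u)]\ge2\varepsilon$.

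The block $C'$ is independent of $u$. So there is one block $C^*$ for which the average of $q(C^*,u)$ over $u$ is at least $2\varepsilon$. Consequently,
$$U'=\{u:\ q(C^*,u)>\varepsilon\}$$
has at least $\varepsilon|U|$ elements. We write $f=f_{C^*}$.

*Step 7: Equal views give a solution.* Let $u\in U'$, and let $A_u\subseteq A$ be a set of more than $|A|/w$ active elements with a common view. Fix a direction $g$ of $u$. By the pigeonhole principle, $A_u$ contains two elements $a,\tilde a$ that differ only in the coordinate of $g$. We may assume that $\tilde a^u=a^u+jg$ with $1\le j<w$.

As their views agree, $f(x+\tilde a)-f(x+a)$ is the same integer $\kappa$ for all $x\in X_u$. Taking $x=(\lambda,p-a^u)$ yields
$$f(\lambda,p+jg)-f(\lambda,p)=\kappa\qquad\text{for all }\lambda\text{ with }u\in U_\lambda\text{ and all }p\in\Gamma_\lambda.$$
Since $j$ divides $J$, the number $h_u(g)=\kappa J/j$ is an integer. In all these walks, $f$ changes by $h_u(g)$ along each run in direction $g$, and by $-h_u(g)$ along each run in direction $-g$.

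For the direction $g=1$, the stations $x_u+a$ and $x_u+\tilde a$ are $j$ edges apart. The first of these edges is a border because $a$ is active. So $1\le\kappa\le j$, and
$$e_u:=h_u(1)\in\{1,\dots,J\}.$$
Define the integers $Y_{u\ell}=h_u(g_{u\ell})-B_{u\ell}\,e_u$.

Let $U_\lambda\subseteq U'$. The walk of $\lambda$ contains a run in direction $\pm1$, so $e_u$ has a common value $e$ for all $u\in U_\lambda$. We add up the changes of $f$ along this walk. The runs in the directions $\pm\alpha$ and $\pm\beta$ cancel, and (5) gives
$$f(\lambda,J\mu_\lambda)-f(\lambda,0)=2J\Big(\lambda_0e+\sum_{u,\ell}\lambda_{u\ell}Y_{u\ell}\Big)+e.$$

The station $(\lambda,J\mu_\lambda)$ lies to the right of $(\lambda,0)$, so the left-hand side is nonnegative. The bracket is an integer and $e\le J$, so the bracket is nonnegative as well. By Lemma 9, some labeling satisfies more than a fraction $\zeta$ of the edges. ∎

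## 6 Conclusion and Further Research

We have compared efficiently computable zone tariffs with the flat tariff on exact instances. Unless P = NP, no polynomial algorithm has a better worst-case guarantee than the weighted median on arbitrary networks. The same holds on a line for ZD-MA, ZD-MC and ZD-SC if prices may decrease. If these three variants require only the no-elongation property, the threshold on a line is one half, provided that a fixed share $\delta\in(0,1/2]$ of the passengers is guaranteed to have the lowest reference price.

Without this assumption, we have only located the threshold for the remaining deviation between $1/2$ and $2/3$. The obstacle is a level with a very small $k_l$ and very few passengers below it, which does not tolerate the random scaling.

Our algorithm does not ensure the no-stopover property in general, and our results for lines do not cover ZD-SA. It also remains open what can be achieved with nondecreasing prices on trees, and on lines whose reference prices can be met only approximately.
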